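# Facets with Bounded Coefficients Nearly Attain the Semidefinite Bound for the Max-Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The triangle, odd bicycle wheel and 2-circulant inequalities for the *max-cut* problem define facets, have small coefficients and can be separated efficiently, but their integrality ratio is 2. The semidefinite relaxation is far stronger in the worst case, but its inequalities never define facets. We show that the two advantages can be combined. For any $K\ge 4$ and any number of nodes $n\ge K^2$, our algorithm either cuts off a given point with a facet-defining inequality whose left-hand side coefficients are integers of size at most $K^2$, or shows that the point is within $O(\sqrt{\log K}/K)$ of the semidefinite relaxation in every coordinate. The error does not depend on $n$, and its order is best possible for the inequalities we use, up to the factor $\sqrt{\log K}$. The algorithm is deterministic and takes polynomial time in the real-number model. For non-negative weights, the resulting integrality ratio tends to the Goemans–Williamson ratio as $K$ grows.

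**Keywords:** max-cut problem, polyhedral combinatorics, separation, semidefinite programming.

## 1 Introduction

In the *max-cut* problem, we are given a graph with a real weight $w_e$ on each edge $e$. The task is to split the nodes into two sets so that the edges between them have the largest possible total weight. Exact algorithms rely on upper bounds from *linear programming* (LP) or *semidefinite programming* (SDP). The *integrality ratio* of a relaxation is the supremum, over instances with non-negative weights, of its bound divided by the optimum.

The LP approach calls for inequalities that define facets of the cut polytope, have small coefficients, and can be *separated* efficiently. Kaparis & Letchford [16] gave a simple separation algorithm for one such family, the 2-circulant inequalities of Poljak & Turzik [23]. Their experiments show that these inequalities can close much of the gap on dense instances, where SDP is normally preferred. Their survey of separation routines also points to a dilemma: the inequalities that come from the SDP relaxation are easy to separate, but they never define facets.

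The dilemma matters in the worst case. The efficiently separable facets surveyed in [16], taken together, have integrality ratio 2, like the trivial bound $\sum_e w_e$. The SDP relaxation has ratio $1/\alpha$, where $\alpha\approx 0.878$. It is natural to ask whether facets with small coefficients can compete.

We show that they can, using the rounded psd inequalities generated by integer vectors with entries between $-K$ and $K$. Let $K\ge4$, let the number of nodes be at least $K^2$, and let $\varepsilon_K=C\sqrt{\log K}/K$, where $C$ is an absolute constant. Our results are as follows.

- Given a fractional point, one can find in polynomial time either a violated facet-defining inequality of this kind, or a point of the SDP relaxation within $\varepsilon_K$ in every coordinate (Theorem 1).
- For non-negative weights, the LP bound from these facets is at most $1+2\varepsilon_K$ times the SDP bound (Corollary 1).
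- For arbitrary real weights, these facets recover a fraction $1-5\sqrt{\varepsilon_K}$ of the improvement that the SDP makes on the trivial bound (Theorem 2).

Conversely, for every $K\ge1$, the bound from these inequalities can exceed the SDP bound by a factor arbitrarily close to $1+1/(4K)$ (Theorem 3). Thus the coefficient size needed for a given accuracy depends on that accuracy alone, and we determine it up to a logarithmic factor.

Section 2 covers earlier work, Section 3 describes the algorithm, Section 4 analyses the bounds, and Section 5 contains some final remarks.

We work with the complete graph on $V_n=\{1,\dots,n\}$, with edge set $E_n$. For symmetric matrices, we write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, $\|A\|_1=\sum_{i,j}|A_{ij}|$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The notation $A\succeq B$ means that $A-B$ is positive semidefinite (psd). A vector norm without a subscript is Euclidean, and logarithms are to base 2. Running times refer to the real-number model, with square roots and eigendecompositions available as primitives.

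## 2 Literature Review

We recall only what we need. Further background can be found in [9].

### 2.1 The cut polytope

The *cut polytope* $\mathrm{CUT}_n\subset\mathbb R^{E_n}$ is the convex hull of the incidence vectors of cuts [4]. For $x\in\mathbb R^{E_n}$, let $Y(x)$ be the symmetric matrix with unit diagonal and off-diagonal entries $1-2x_{ij}$. Then $x$ represents a cut if and only if $Y(x)=ss^T$ for some $s\in\{\pm1\}^n$.

Let $b\in\mathbb Z^n$ have an odd sum $\sigma$. Since $b^Ts$ is odd, the *rounded psd* inequality

$$b^TY(x)\,b\ge1,\qquad\text{that is,}\qquad \sum_{i<j}b_ib_jx_{ij}\le(\sigma^2-1)/4, \tag{1}$$

is valid for $\mathrm{CUT}_n$ (see [1, 21]). Changing signs in $b$ amounts to *switching*, which maps facets to facets [4]. The inequalities (1) are the switchings of the hypermetric inequalities, and only some of them define facets.

We call $b$, and its inequality, *$K$-bounded* if $|b_i|\le K$ for all $i$. The non-trivial 1-bounded inequalities are the switched *odd clique* inequalities. They define facets and include the *triangle* inequalities [4].

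We let $P_n^K$ be the set of points in $[0,1]^{E_n}$ that satisfy all $K$-bounded inequalities (1). We let $F_n^K\supseteq P_n^K$ be the set obtained when only the facet-defining ones are imposed.

### 2.2 The strength of relaxations

The SDP relaxation [19] has feasible set $\mathrm{SDP}_n=\{x:Y(x)\succeq0\}$. We write $\mathrm{sdp}(w)$ for its optimal value. Goemans & Williamson [13] showed that its integrality ratio is at most $1/\alpha$, and Feige & Schechtman [10] showed that equality holds. For any fixed $t$, the ratio remains $1/\alpha$ if the restriction of $x$ to each set of $t$ nodes is also required to lie in $\mathrm{CUT}_t$ [17, 25].

Avis & Umemoto [1] studied the LP relaxations obtained by bounding $\sum_i|b_i|$ in (1) by a constant. These have polynomial size. Chan *et al.* [7] proved that every LP relaxation of polynomial size has integrality ratio 2, even if extra variables are allowed. This covers the switched odd bicycle wheel and 2-circulant inequalities, which are implied by one round of lift-and-project applied to the triangle inequalities [20]. Our inequalities avoid this obstacle because their supports may be large.

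### 2.3 Separation

Polynomial-time algorithms are known for the odd bicycle wheel inequalities [12], and for families that contain the switched 2-circulant inequalities [16, 20, 22]. Heuristics for (1) and related inequalities appear in [11, 15]. In particular, Galli *et al.* [11] obtain integer vectors by scaling and rounding eigenvectors. Dey *et al.* [8] study Chvátal–Gomory roundings of eigenvector inequalities. We know of no published routine that returns only facets and guarantees a bound close to $\mathrm{sdp}(w)$.

### 2.4 Related results on matrices

Tropp [26] showed that a positive definite matrix is a positive combination of matrices $bb^T$ with $b$ integral. His bound on the entries of $b$ grows with the dimension and the condition number. Bilu & Linial [5] bound eigenvalues by testing on 0-1 vectors, with a logarithmic loss. Blekherman *et al.* [6] approximate the psd cone using test vectors of bounded support.

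No bound on eigenvalues that is independent of $n$ can hold in our setting. To see this, let $Y_{1j}=Y_{j1}=1/(2K)$ for $j>1$, and let the other off-diagonal entries be zero. This matrix satisfies every $K$-bounded inequality, yet it has the eigenvalue $1-\sqrt{n-1}/(2K)$. We therefore measure errors entry by entry.

Finally, we recall a result on sections of the cube.

**Proposition 1 (Ball & Prodromou [2])** *For any subspace $E$ of $\mathbb R^n$, there is a random vector $y$ in $E\cap[-1,1]^n$ such that $\mathbb E[yy^T]$ dominates the identity on $E$.*

## 3 The New Separation Algorithm

Suppose that $Y=Y(x^*)$ is far from every psd matrix. By duality, there is a psd matrix $X$ with $\|X\|_1\le1$ and $\langle X,Y\rangle$ well below zero. We split $X$ into pieces and replace each piece with a multiple of $bb^T$, for some $K$-bounded $b$. Subsection 3.1 treats one piece, Subsection 3.2 bounds the total error, and Subsection 3.3 shows how to obtain facets. The algorithm is assembled in Subsection 3.4.

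### 3.1 Rounding one piece

For a symmetric matrix $A$, let $A_+$ be obtained by setting its negative eigenvalues to zero. Proposition 1 implies that $y^TAy\ge\operatorname{tr}A_+$ for some $y\in[-1,1]^n$. We need a constructive version, which we obtain with a worse constant. The proof uses a barrier walk of the kind found in discrepancy theory (see, e.g., [3]).

**Lemma 1** *Given a symmetric matrix $A$, one can find in polynomial time a vector $y\in[-1,1]^n$ with $y^TAy\ge \operatorname{tr}(A_+)/1024$.*

**Proof.** Let $B=A_+$, let $E$ be its range, and let $r=\dim E$. If $B=0$, take $y=0$. Otherwise, scale so that $\operatorname{tr}B=1$. Note that $y^TAy=y^TBy$ for $y\in E$. Put $\kappa=1/1024$ and $f(s)=(1-s^2)^{-2}$. For $y\in E\cap(-1,1)^n$, define

$$\Phi(y)=\sum_jB_{jj}f(y_j)\ge1,\qquad \Psi(y)=y^TBy-\kappa\,\Phi(y).$$

We start at $y=0$, where $\Psi=-\kappa$, and increase $\Psi$ until $y^TBy\ge\kappa$. Before we stop, we have $\Psi(y)<0$ and $\Phi(y)<2$.

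Let $H$ be the diagonal matrix with entries $f(y_j)$. Take a basis $u_1,\dots,u_r$ of $E$ that is orthonormal for the inner product given by $H$, and let $G=\sum_ku_ku_k^T$. Since $H^{1/2}GH^{1/2}$ is an orthogonal projection,

$$G_{jj}\le1/f(y_j)=(1-y_j^2)^2. \tag{2}$$

A unit vector $p\in E$ satisfies $p=GHp$. The Cauchy–Schwarz inequality therefore gives $1=(p^TGHp)^2\le(p^TGp)(p^THp)$. Applying this to the eigenvectors of $B$ in $E$, and using Cauchy–Schwarz again, we get $\langle B,G\rangle\langle B,H\rangle\ge1$. As $\langle B,H\rangle=\Phi(y)<2$, it follows that $\langle B,G\rangle\ge1/2$.

Now consider the $2r$ points $y\pm u_k/4$. By (2), coordinate $j$ moves by at most $(1-y_j^2)/4$. Every value $s$ that it passes through satisfies $1-s^2\ge(1-y_j^2)/2$. So the points lie in the open cube, and

$$f''(s)=\frac{4+20s^2}{(1-s^2)^4}\le384\,f(y_j)^2.$$

When we average $\Psi$ over the $2r$ points, the first-order terms cancel. By (2), the average exceeds $\Psi(y)$ by at least

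$$\frac1{16r}\Big(\langle B,G\rangle-192\kappa\sum_jB_{jj}f(y_j)^2G_{jj}\Big)\ge\frac1{16r}\Big(\frac12-384\kappa\Big)=\frac1{128r}.$$

We move to the best of these points. Since $\Psi$ lies in $[-\kappa,0)$ until we stop, there are $O(n)$ moves. □

**Lemma 2** *Let $Y$ be symmetric with unit diagonal, let $0\preceq Z\preceq tI$ with $t>0$, and let $h=32\sqrt t/K$. One can find in polynomial time a $K$-bounded integer vector $b$ with*

$$h^2\,b^TYb\le\langle Y,Z\rangle+h\sum_j\sqrt{Z_{jj}}.$$

**Proof.** Let $\sigma_j=\sqrt{Z_{jj}}$. If $\sigma_j=0$, we set $b_j=0$ and discard index $j$. Apply Lemma 1 to $A=-Y-\frac h2\operatorname{diag}(1/\sigma_j)$, and put $v=32\sqrt t\,y$. Then $|v_j|\le Kh$ for all $j$, and

$$v^TAv\ge t\operatorname{tr}A_+\ge\langle A,Z\rangle=-\langle Y,Z\rangle-\frac h2\sum_j\sigma_j.$$

Since $2|v_j|\le v_j^2/\sigma_j+\sigma_j$, this gives

$$v^TYv+h\sum_j|v_j|\le\langle Y,Z\rangle+h\sum_j\sigma_j. \tag{3}$$

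Round each $v_j/h$ up or down to an integer $b_j$, independently and without bias. The variance of $b_j$ is at most $|v_j|/h$. So the expectation of $h^2b^TYb$ is at most the left-hand side of (3). The method of conditional expectations yields a suitable $b$ deterministically. □

### 3.2 Splitting the spectrum

Let $X$ be positive definite. For each integer power $t$ of 2, let $\Pi_t$ be the orthogonal projection onto the span of the eigenvectors of $X$ with eigenvalues in $(t/2,t]$. Put $X_t=\Pi_tX$. Then $X=\sum_tX_t$ and $0\preceq X_t\preceq tI$.

There may be as many as $n$ non-zero pieces, and each of them may involve every node. The next lemma shows that the sum of their errors is nevertheless bounded independently of $n$.

**Lemma 3** *Let $d_i=\sum_j|X_{ij}|$. If $K\ge4$ and $X\succeq\operatorname{diag}(d)/(K+1)$, then*

$$\sum_t\sum_j\sqrt{t\,(X_t)_{jj}}\le6\sqrt{\log K}\;\|X\|_1.$$

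**Proof.** Fix $i$, and let $p_t=\|\Pi_te_i\|$, where $e_i$ is the $i$th unit vector. We have

$$\sum_tp_t^2=1,\qquad \sum_tt\,p_t^2\le2X_{ii}\le2d_i,\qquad \sum_t\frac{p_t^2}t\le(X^{-1})_{ii}\le\frac{K+1}{d_i}.$$

Put $g_t=\max\{1,\ t/d_i,\ d_i/((K+1)t)\}$. These three bounds give $\sum_tg_tp_t^2\le4$.

In the sum $\sum_t1/g_t$, the terms with $t\ge d_i$ contribute at most 2, and so do those with $t\le d_i/(K+1)$. At most $\log(K+1)+1$ terms remain. So the sum is at most $\log(K+1)+5\le4\log K$. By Cauchy–Schwarz,

$$\sum_t\|\Pi_te_i\|\le4\sqrt{\log K}\qquad\text{for every } i. \tag{4}$$

An eigenvalue $\lambda\in(t/2,t]$ satisfies $t\lambda\le2\lambda^2$. Hence

$$\sqrt{t\,(X_t)_{jj}}\le\sqrt2\,\|\Pi_tXe_j\|\le\sqrt2\sum_i|X_{ij}|\,\|\Pi_te_i\|.$$

Summing over $t$ and $j$, and using (4), completes the proof. □

### 3.3 A condition for facets

Hypermetric inequalities in which many entries of $b$ equal $\pm1$ are a classical source of facets (see [9], Chapter 28). We need a condition in which the number of such entries depends only on $K$.

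**Lemma 4** *Let $b$ be a $K$-bounded integer vector with odd sum. If at least $3K+1$ of its entries equal $\pm1$, then (1) defines a facet of $\mathrm{CUT}_n$.*

**Proof.** By switching, we may assume that $b_p=1$ for all $p$ in a set $U$ of size $3K+1$. Call $s\in\{\pm1\}^n$ a *root* if $b^Ts=\pm1$. Let $g(s)=g_0+\sum_{i<j}g_{ij}s_is_j$ vanish at all roots. We must show that $g$ is a multiple of $(b^Ts)^2-1$.

By the *total* of a set $S$ of nodes, we mean $\sum_{i\in S}b_is_i$. Choosing signs greedily, we can give any set a total of absolute value at most $K$.

Take distinct $p,q,r\in U$, and sign $V_n\setminus U$ greedily. The set $U\setminus\{p,q,r\}$ has $3K-2\ge K$ members, and the total of $V_n\setminus\{p,q,r\}$ is always even. We can therefore make that total zero. Setting $s_q=-s_p$ now gives a root for all four values of $(s_p,s_r)$. So the coefficient $g_{pr}-g_{qr}$ of $s_ps_r$ is zero. It follows that $g_{pq}$ is the same for all pairs in $U$. After subtracting a multiple of $(b^Ts)^2-1$, we may assume that these coefficients are all zero.

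Call a signing of $V_n\setminus U$ *balanced* if its total has absolute value at most $3K$. Once a balanced signing is fixed, $g$ is an affine function of the signs on $U$. For each $p\in U$, we can sign the other $3K$ nodes of $U$ so that $V_n\setminus\{p\}$ has total zero. Both values of $s_p$ then give roots. Hence the affine function is constant, and equal to zero. In other words, $g(s)=0$ whenever the signing of $V_n\setminus U$ is balanced.

Finally, take any two nodes $i$ and $j$. Sign $V_n\setminus(U\cup\{i,j\})$ greedily and $U\setminus\{i,j\}$ arbitrarily. All four values of $(s_i,s_j)$ give balanced signings, so $g_{ij}=0$. Thus $g$ is identically zero. □

### 3.4 The algorithm

The distance from $Y$ to the psd cone is given by a dual pair of SDPs:

$$\min\{\|Y-Z\|_{\max}:Z\succeq0\}=\max\{-\langle X,Y\rangle:X\succeq0,\ \|X\|_1\le1\}. \tag{5}$$

Algorithm 1 starts from this pair. Recall that $\varepsilon_K=C\sqrt{\log K}/K$. We take $C=7000$, with no attempt to optimise it.

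---

**Algorithm 1:** Separation with $K$-bounded facets.

**Input:** Integers $K\ge4$ and $n\ge K^2$, and a point $x^*\in[0,1]^{E_n}$.

1. Let $Y=Y(x^*)$. Find feasible $Z$ and $X$ for (5) whose values differ by at most $1/K$.
2. If $\|Y-Z\|_{\max}\le\varepsilon_K$, raise the diagonal entries of $Z$ to $1+\varepsilon_K$ and divide the matrix by $1+\varepsilon_K$. Output the point $z$ for which $Y(z)$ is the result, and stop.
3. Let $U$ consist of the $3K+2$ nodes with the smallest values of $\sum_j|X_{ij}|$. Delete their rows and columns from $X$, and then delete all zero rows and columns.
4. Increase each remaining diagonal entry $X_{ii}$ by $\frac1K\sum_j|X_{ij}|$.
5. For each $t$ with $X_t\ne0$:
   - Apply Lemma 2 to $X_t$ and the corresponding submatrix of $Y$. Pad the result with zeros to get $b^t\in\mathbb Z^n$.
   - Select $3K+1$ or $3K+2$ nodes of $U$, whichever will make the sum of $b^t$ odd. For each selected node $p$ in turn, compute $(Yb^t)_p$. Set $b^t_p=-1$ if this is positive, and $b^t_p=1$ otherwise.
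6. Output the inequality (1) for a vector $b^t$ that minimises $(b^t)^TYb^t$.

---

We can now state the main result.

**Theorem 1** *Let $K\ge4$, $n\ge K^2$ and $x^*\in[0,1]^{E_n}$. In polynomial time in the real-number model, Algorithm 1 returns either*

*(a) a point $z\in\mathrm{SDP}_n$ with $|z_e-x^*_e|\le\varepsilon_K$ for all $e\in E_n$; or*

*(b) a $K$-bounded inequality (1) that defines a facet of $\mathrm{CUT}_n$ and is violated by $x^*$.*

*In particular, every point of $F_n^K$ is within $\varepsilon_K$ of $\mathrm{SDP}_n$ in the maximum norm.*

**Proof.** Step 1 takes polynomial time with an interior-point method, and the other steps do so by Lemma 2.

Suppose that the algorithm stops in step 2. The matrix $Y(z)$ is psd and has unit diagonal. Since $|Y_{ij}|\le1$, its entries differ from those of $Y$ by at most $2\varepsilon_K$. This gives (a).

Otherwise, $\langle X,Y\rangle<-\varepsilon_K+1/K$ after step 1. Step 3 increases $\langle X,Y\rangle$ by at most $2(3K+2)/n\le7/K$, and step 4 increases it by at most $1/K$. The new matrix $X$ meets the hypothesis of Lemma 3, and satisfies

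$$\langle X,Y\rangle<-\varepsilon_K+9/K,\qquad \|X\|_1\le5/4.$$

Let $h_t=32\sqrt t/K$. In the sums that follow, $t$ ranges over the values with $X_t\neq0$. Each such piece has an eigenvalue greater than $t/2$. So $\sum_tt\le2\operatorname{tr}X\le5/2$, and $\sum_th_t^2\le2560/K^2$.

Each node of $U$ selected in step 5 increases $(b^t)^TYb^t$ by at most 1. Using Lemmas 2 and 3, and $3K+2\le7K/2$, we obtain

$$\begin{aligned}\sum_th_t^2\,(b^t)^TYb^t&\le\langle X,Y\rangle+\frac{32}K\sum_t\sum_j\sqrt{t\,(X_t)_{jj}}+(3K+2)\sum_th_t^2\\&\le-\varepsilon_K+\frac{9+240\sqrt{\log K}+8960}K\;<\;0.\end{aligned}$$

Hence $(b^t)^TYb^t<0$ for some $t$, and the inequality returned is violated. It defines a facet by Lemma 4. □

The last sentence of Theorem 1 holds with the much smaller constant $C=20$. To see this, solve (5) exactly, and use Proposition 1 in place of Lemma 1, which replaces 32 by 1 throughout.

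## 4 The Strength of the Bounds

Subsection 4.1 turns Theorem 1 into guarantees on the LP bound. Subsection 4.2 shows that the dependence on $K$ is nearly optimal.

### 4.1 Upper bounds

Write $\|w\|_1=\sum_e|w_e|$.

**Corollary 1** *Let $K\ge4$ and $n\ge K^2$. For any real weights $w$ and any $x\in F_n^K$,*

$$w^Tx\le\mathrm{sdp}(w)+\varepsilon_K\|w\|_1.$$

*If $w\ge0$, the right-hand side is at most $(1+2\varepsilon_K)\,\mathrm{sdp}(w)$. Moreover, given $w$, one can find in polynomial time (in the real-number model) a list of $K$-bounded facet-defining inequalities whose LP bound over $[0,1]^{E_n}$ is at most $\mathrm{sdp}(w)+2\varepsilon_K\|w\|_1$.*

**Proof.** The first claim follows from Theorem 1. The second holds because $\mathrm{sdp}(w)\ge\|w\|_1/2$ when $w\ge0$.

For the third, we may assume that $w\ne0$ and $\varepsilon_K<1$. Run the ellipsoid method [14], starting from a ball around the unit cube. If the current centre $c$ lies outside the cube, cut with a bound. Otherwise, call Algorithm 1. In case (b), cut with the inequality returned and add it to the list. In case (a), cut with $w^Tx\ge w^Tc$. Every ellipsoid then contains all feasible points of the final LP whose value is at least $\mathrm{sdp}(w)+\varepsilon_K\|w\|_1$.

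Suppose that some feasible point $x$ has value above $\mathrm{sdp}(w)+2\varepsilon_K\|w\|_1$. Then every ellipsoid contains $(1-\varepsilon_K)x+\varepsilon_K\mathrm{CUT}_n$. Now $\mathrm{CUT}_n$ contains every point with one coordinate in $\{0,1\}$ and the others equal to $1/2$, so it contains a ball of radius $1/(2n)$. After $O(n^4\log(nK))$ iterations, the ellipsoid is too small for this to be possible. □

When almost all of the positive weight can be cut, an error proportional to $\|w\|_1$ is too coarse. Let $w^+=\sum_e\max\{w_e,0\}$ be the trivial upper bound. The next theorem measures the error against $w^+-\mathrm{sdp}(w)$ instead. Its proof uses the familiar device of summing triangle inequalities along a random walk.

**Theorem 2** *Let $K\ge4$ and $n\ge K^2$. For any real weights $w$ and any $x\in F_n^K$,*

$$w^+-w^Tx\ge\big(1-5\sqrt{\varepsilon_K}\big)\big(w^+-\mathrm{sdp}(w)\big).$$

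**Proof.** Let $W$ be the symmetric weight matrix, with zero diagonal, and let $|W|$ be its entrywise absolute value. Let $D$ be the diagonal matrix of row sums of $|W|$, and put $L=D+W$. Then $\langle L,Y(x)\rangle=4(w^+-w^Tx)$. Let $\mu=4(w^+-\mathrm{sdp}(w))$ and $\eta=\sqrt{2\varepsilon_K}$. We may assume that $\mu>0$ and $\eta\le1$.

By SDP duality, there is a diagonal matrix $\Lambda\preceq L$ with trace $\mu$. If $Z^*$ is an optimal primal matrix, then $(L-\Lambda)Z^*=0$. So $\Lambda_{ii}=(LZ^*)_{ii}\ge0$ for all $i$. Define

$$M=\Lambda/\eta+(\mu/n)I,\qquad Q=M(M+L)^{-1}M,\qquad L'=M-Q.$$

For any vector $y$,

$$y^TL'y=\min_u\big\{(y-u)^TM(y-u)+u^TLu\big\}.$$

Replacing $M$ by $\Lambda/\eta$ and $L$ by $\Lambda$, and minimising in each coordinate, we find that $L'\succeq\Lambda/(1+\eta)$.

Next, let $G=(M+D)^{-1}$. The row sums of $G|W|$ are less than 1, so $Q=\sum_{k\ge0}M(-GW)^kGM$. Thus $Q_{ij}$ is a sum over the walks $\omega$ from $i$ to $j$. Write the term for $\omega$ as $\tau(\omega)p(\omega)$, where $p(\omega)\ge0$ and $\tau(\omega)$ is the product of the signs of $-W_{kl}$ over the steps $(k,l)$ of $\omega$.

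The matrix $R=\sum_{k\ge0}(G|W|)^kG=(M+D-|W|)^{-1}$ is symmetric and satisfies $RM\mathbf 1=\mathbf 1$. This has two consequences:

- We have $\sum_\omega p(\omega)=\mathbf 1^TMRM\mathbf 1=\operatorname{tr}M$. In particular, $\|Q\|_1\le\operatorname{tr}M=\mu(1+1/\eta)$.
- The total $p$-weight of all occurrences of a given step $(k,l)$ is $(RM\mathbf 1)_k\,|W_{kl}|\,(RM\mathbf 1)_l=|W_{kl}|$.

Let $Y=Y(x)$. The triangle inequalities and the bounds imply that, for a walk $\omega$ from $i$ to $j$,

$$1-\tau(\omega)Y_{ij}\le\sum_{(k,l)\in\omega}\big(1+\operatorname{sign}(W_{kl})\,Y_{kl}\big).$$

Multiplying by $p(\omega)$ and summing over all walks gives $\langle L',Y\rangle\le\langle L,Y\rangle$.

Finally, Theorem 1 provides a psd matrix $Z$ with unit diagonal and $\|Y-Z\|_{\max}\le\eta^2$. Therefore

$$\langle L,Y\rangle\ge\langle L',Z\rangle-\eta^2\|Q\|_1\ge\frac\mu{1+\eta}-\mu(\eta^2+\eta)\ge(1-3\eta)\mu.$$

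The result follows, since $3\eta\le5\sqrt{\varepsilon_K}$. □

### 4.2 A lower bound

Our examples are layered random graphs, adapted from a construction of Pyber, Rödl & Szemerédi [24].

**Theorem 3** *For every $K\ge1$ and $\delta>0$, there are arbitrarily large instances with non-zero weight vector $w\ge0$, and points $x\in P_n^K$, such that*

$$\mathrm{sdp}(w)\le\Big(\frac12+\delta\Big)\|w\|_1\qquad\text{and}\qquad w^Tx\ge\Big(\frac12+\frac1{8K}-\delta\Big)\|w\|_1.$$

*Hence $\varepsilon_K$ in Theorem 1 cannot be replaced by any number below $1/(8K)$.*

**Proof.** Choose a small $\eta\in(0,1/8]$ and a large integer $T$. Then choose an integer $M$ that is large in terms of $\eta$ and $T$. Let $q=\lceil1/\eta\rceil+1$, and put $r_l=M^{q^{T-l}}$ for $l=1,\dots,T$. Finally, let $N$ be a large multiple of $r_1$.

The nodes form $T$ layers, and layer $l$ has $N_l=N/r_l$ nodes. Thus $n\le N$. For each $k<l$, each node $j$ in layer $l$ picks a *parent* $\pi_k(j)$ in layer $k$, uniformly and independently. It is joined to each parent by an edge of weight $1/N_l$. All other weights are zero, so $\|w\|_1=\binom T2$.

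Call layer $k$ *wide* for an integer $m\ge1$ if $r_k\le(N/m)^\eta$. We claim that the following two properties hold together with positive probability.

(A) For each $l\ge2$ and each signing $s$ of layers $1,\dots,l-1$, with layer averages $\bar s_k$,

$$\sum_{j\text{ in layer }l}\Big|\sum_{k<l}\big(s_{\pi_k(j)}-\bar s_k\big)\Big|\le(\sqrt T+1)N_l.$$

(B) Each set of $m$ nodes spans at most $(1+3\eta)m$ edges whose parent end lies in a layer that is wide for $m$.

In (A), the terms of the outer sum are independent, lie in $[0,2T]$, and have mean at most $\sqrt T$. By Hoeffding's inequality, a given signing fails with probability at most $\exp(-N_l/(2T^2))$. There are at most $2^{TN_l/M}$ signings. So the probability that (A) fails tends to zero as $N$ grows.

In (B), we may assume that some layer is wide for $m$, so that $(N/m)^\eta\ge M$. The nodes of a given set make at most $Tm$ choices of parents in wide layers. Each choice lands in the set with probability at most $(N/m)^{\eta-1}$. Since $(1-\eta)(1+3\eta)\ge1+\eta$, the probability that some set of size $m$ fails is at most

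$$(eN/m)^m\,2^{Tm}\,(N/m)^{-(1+\eta)m}\le(e\,2^T/M)^m.$$

These bounds sum to less than $1/2$. This proves the claim, and we fix a graph with both properties.

*The SDP bound.* Assign a unit vector $u_j$ to each node, and let $\bar u_k$ be the average over layer $k$. Then

$$\sum_{\{i,j\}}w_{ij}\,u_i^Tu_j=\sum_{k<l}\bar u_k^T\bar u_l+\sum_l\frac1{N_l}\sum_{j\text{ in layer }l}u_j^T\sum_{k<l}\big(u_{\pi_k(j)}-\bar u_k\big).$$

The first sum on the right is at least $-T/2$. By Grothendieck's inequality, the maximum of a bilinear form over unit vectors is at most twice its maximum over signs [18]. So, by (A), the second sum is at least $-2T(\sqrt T+1)$. It follows that $\mathrm{sdp}(w)\le(1/2+O(T^{-1/2}))\|w\|_1$.

*The fractional point.* Let $B_{ij}=1$ if $i$ is a parent of $j$, and let $B_{ij}=0$ otherwise. Put $\theta=(1-4\eta)/(4K)$ and $\beta=\eta/T$. Let $Y$ have unit diagonal, and the same off-diagonal entries as

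$$\beta B^TB-\theta(B+B^T).$$

The entries of $\beta B^TB$ lie in $[0,\eta]$. Hence $Y=Y(x)$ for a point $x\in[0,1]^{E_n}$, and $x_e\ge(1+\theta-\eta)/2$ whenever $w_e>0$. For small $\eta$, this gives the required value of $w^Tx$.

*Feasibility.* Let $b$ be a $K$-bounded integer vector with odd sum and with $m$ non-zero entries. Note that $m\le\|b\|_1\le\|b\|^2$. Writing $c=Bb$, we have

$$b^TYb\ge(1-\eta)\|b\|^2+\sum_i\big(\beta c_i^2-2\theta b_ic_i\big). \tag{6}$$

The layers that are not wide for $m$ are $1,\dots,k^*$, for some $k^*\ge0$. We split the sum in (6) according to the layer of $i$.

- Suppose that $i$ lies in a wide layer. Such a layer is also wide for every integer below $m$. Apply (B) to the sets $\{j:|b_j|\ge a\}$ for $a=1,\dots,K$. This shows that the sum of $\min\{|b_i|,|b_j|\}$, over the edges with parent end in a wide layer, is at most $(1+3\eta)\|b\|_1$. So these nodes contribute at least $-2\theta K(1+3\eta)\|b\|^2$ in total.
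- Each node has at most one parent in layer $k^*$. So that layer contributes at least $-2\theta K\|b\|^2$.
- For $k<k^*$, we have $r_k\ge r_{k^*}^{\,q}\ge MN/m$, so layer $k$ has at most $m/M$ nodes. By completing the square, each of them contributes at least $-\theta^2K^2/\beta\ge-T/(16\eta)$. For large $M$, these layers contribute at least $-\eta\|b\|^2/2$ in total.

Adding up, we obtain

$$b^TYb\ge\Big(1-\frac{3\eta}2-\frac{(1-4\eta)(2+3\eta)}2\Big)\|b\|^2\ge\eta\|b\|^2.$$

This proves (1) when $\|b\|^2\ge1/\eta$.

In the remaining case $m<1/\eta$, and every layer is wide because $N$ is large. Only the first of the three contributions occurs, and $b^TYb\ge(1/2-\eta)\|b\|^2$. This proves (1) when $\|b\|^2\ge3$. Since $\|b\|^2$ is odd, the only other possibility is $\|b\|^2=1$, and then $b^TYb=1$. □

Combining the upper and lower bounds gives the limit of the integrality ratio.

**Corollary 2** *Let $\gamma_K$ be the integrality ratio of the relaxations $P_n^K$, over all $n$ and all non-negative weights. Then $\gamma_K\ge\max\{1/\alpha,\ 1+1/(4K)\}$ for all $K\ge1$, and $\gamma_K\le(1+2\varepsilon_{K-1})/\alpha$ for all $K\ge5$. Thus $\gamma_K\to1/\alpha$, while the switched odd clique inequalities have ratio $\gamma_1\ge5/4>1/\alpha$.*

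**Proof.** For the upper bound, let $x\in P_n^K$. If $b$ is $(K-1)$-bounded with even sum, averaging (1) over the two vectors $b\pm e_1$ gives $b^TY(x)b\ge0$. Add new nodes, with value $1/2$ and weight zero on all new edges, until there are $n'\ge K^2$ nodes. The new matrix is block diagonal, with blocks $Y(x)$ and $I$, so the new point lies in $P_{n'}^{K-1}$. Now apply Corollary 1 and [13].

The lower bound $1+1/(4K)$ follows from Theorem 3. For the lower bound $1/\alpha$, take $x\in\mathrm{SDP}_n$ whose restrictions to $t$ nodes all lie in $\mathrm{CUT}_t$. The matrix $(1-1/t)Y(x)+I/t$ satisfies (1) when $b$ has at most $t$ non-zero entries, by convexity. It also does so when $b$ has more, since then $\|b\|^2/t\ge1$. The bound follows from the result of [17, 25] quoted in Subsection 2.2, on letting $t$ grow. □

## 5 Concluding Remarks

For any fixed accuracy and all sufficiently large $n$, facets of the cut polytope with bounded left-hand side coefficients give a bound as good as the semidefinite one, to within that accuracy. Suitable facets can be found in polynomial time in the real-number model. The worst-case weakness of the 2-circulant inequalities and their relatives is therefore not a necessary price for having small coefficients or for defining facets.

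Our results are theoretical. Algorithm 1 solves an SDP, its constants are large, and its inequalities may be dense. It is also not an exact separation algorithm for $F_n^K$, since a point close to $\mathrm{SDP}_n$ may still violate a $K$-bounded facet. It would be interesting to know whether grouping eigenvectors by scale, as in Subsection 3.2, leads to a useful heuristic for small $K$. We also leave open whether the factor $\sqrt{\log K}$ can be removed from Theorem 1.
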